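# How Many Defense Periods Does Moving Target Defense Need? Tight Bounds under the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stackelberg model of moving target defense (MTD) due to Li and Zheng, each of the $n$ system configurations has its own defense period. We ask how much the defender loses when only $k$ distinct periods may be used. We assume that migration costs obey the triangle inequality. They may be asymmetric, and the attack time distributions are arbitrary. For a single period, the worst-case ratio to the optimal cost lies between $H_n$ and $H_n+2/H_n$, where $H_n$ is the harmonic number. For $k\le n/41$, the ratio is $1+\Theta((\log n)/k+1/\sqrt k)$. Hence $\Theta(\min\{n,\ \epsilon^{-1}\log n+\epsilon^{-2}\})$ periods are necessary and sufficient to guarantee a factor $1+\epsilon$, for $0<\epsilon\le1$. The main step shows that some $(1+\epsilon)$-optimal strategy has all its periods within a factor $ne^{O(1/\epsilon)}$ of each other.

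## I. Introduction

A moving target defense repeatedly changes the configuration of a system, so that what an attacker has learned goes stale. The defender must decide where to move and when. Li and Zheng [1] optimize both decisions in a Stackelberg game, in which the defender commits to a transition matrix and to one defense period per configuration. Their simulations show a gain over two heuristics with a fixed period.

That comparison does not isolate the value of timing, since both heuristics also restrict the transition matrix. It also leaves out the options between one period and $n$ periods. An operator may prefer to support only a few rotation intervals, while remaining free to choose where to migrate. This raises our question: *how many distinct periods does the defender need?*

We answer it when a direct migration never costs more than a detour:

$$m_{hj}\le m_{hi}+m_{ij}\qquad\text{for all configurations }h,i,j. \tag{1}$$

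This holds whenever instantaneous migrations can be chained and $m_{ij}$ is the cheapest way to get from $i$ to $j$. It also holds when all costs lie in $[0.5,1]$, as in one experiment of [1]. Without (1), a single period can be arbitrarily bad even for $n=2$ (Section V-A).

Let $\Pi_k(n)$ be the worst-case ratio between the optimal cost with at most $k$ distinct periods and the unrestricted optimal cost. The worst case is over all instances that satisfy (1) and have at most $n$ configurations, with any attack time distributions and any range of admissible periods. Put $H_n=\sum_{j\le n}1/j$ and $\psi(s)=s/(1-e^{-s})$. Our contributions are three theorems, in which all implied constants are absolute.

The first determines the price of periodic migration up to an additive error that tends to zero.

**Theorem 1.** *For every $n$, $\ H_n\le\Pi_1(n)\le H_n+2/H_n$.*

The second gives the trade-off for larger menus of periods.

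**Theorem 2.** *For $n\ge2$ and $k\ge1$,*

$$\frac{\ln n}{\ln n+2}\,\psi\Big(\frac{\ln n}{k}\Big)\le\Pi_k(n)\le\Big(1+O\Big(\frac1{\sqrt{k+\ln n}}\Big)\Big)\psi\Big(\frac{\ln n}{k}\Big). \tag{2}$$

*If $k\le n/41$, then*

$$\Pi_k(n)=1+\Theta\Big(\frac{\ln n}{k}+\frac1{\sqrt k}\Big). \tag{3}$$

*Consequently, for $0<\epsilon\le1$, the least $k$ with $\Pi_k(n)\le1+\epsilon$ is $\Theta(\min\{n,\ \epsilon^{-1}\ln n+\epsilon^{-2}\})$.*

Thus the worst-case excess cost falls like $1/k$ until $k$ is about $\ln^2n$, and like $1/\sqrt k$ afterwards.

The difficulty is that an optimal strategy can run on very many time scales. The loss from attacks is a maximum over destinations, so it couples the cycles of the Markov chain, and we cannot simply keep the best cycle. The third theorem shows that distant time scales can nevertheless be separated cheaply.

**Theorem 3.** *Assume (1). For every $\epsilon>0$, some stationary strategy has cost at most $1+\epsilon$ times the optimum, and its longest period is at most $ne^{7+11/\epsilon}$ times its shortest.*

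Section II discusses earlier work, and Section III states the model. Section IV proves the upper bounds and Theorem 3. Section V constructs the matching instances, and Section VI concludes.

## II. Related Work

Sengupta et al. [2] study Stackelberg MTD with i.i.d. migrations, and Feng et al. [3] allow Markovian ones. Both use a fixed period. Configuration-dependent periods were introduced in [1] and extended to several attacker types by Li, Shen and Zheng [4]. These two papers give value iteration algorithms and evaluate them numerically. We know of no earlier bound on the loss from limiting the number of periods.

The closest result in spirit is due to Tsodikovich, Venel and Zseleva [5]. They bound the loss from using history-independent strategies in repeated games with switching costs. Their restriction concerns where to move, and their stages have a fixed length.

Several of our tools are borrowed. Logarithmic gaps between a single price and individual prices are well known [6], [7], and our ring instance is the equal-revenue example from that literature, with periods in place of prices. Rounding intervals to a shifted geometric progression is familiar from inventory theory [8]. We also use the shifting technique [9], the roundtrip metric of a digraph [10], and the linear programming approach to average-cost control [11]. The labels in Section IV-C are modeled on the Hardy–Littlewood maximal function. The work specific to MTD lies in coordinating the cycles that share an attack loss, in splitting a strategy by time scale at a cost independent of $n$, and in the $1/\sqrt k$ lower bound.

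## III. MTD Game Model and Problem Formulation

### A. System Model

We use the game of [1].

**Configurations.** The configuration set $S$ has at most $n$ elements. Migrating from $i$ to $j$ is instantaneous and costs $m_{ij}\ge0$. The entry $m_{ii}$ is the cost of a recovery in place. We assume (1) for all triples, distinct or not.

**Defender.** A stationary strategy consists of a transition matrix $P$ and periods $\tau_i\in I=[\underline\tau,\overline\tau]\subset(0,\infty)$. On leaving $i$, the defender draws the next configuration from row $\mathbf p_i$ and keeps it for time $\tau_i$.

**Attacker.** Compromising $j$ takes a random time $a_j\ge0$. The attacker knows the strategy and the previous configuration, and attacks the most profitable target. The expected loss in the period after $i$ is $L(\mathbf p_i,\tau_i)$, where

$$L(u,t)=\max_j\,u_j\,\mathbb E[(t-a_j)^+],\qquad u\in\mathbb R_{\ge0}^S.$$

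The function $L$ is continuous. It is nondecreasing and positively homogeneous in $u$, and

$$L(u,t)\le (t/t')\,L(u,t')\qquad\text{for }t\le t'. \tag{4}$$

Our upper bounds use only these properties. They therefore also hold in the model of [4] when each attacker's reward equals the defender's loss.

### B. The Defender's Problem in Terms of Circulations

For a nonnegative matrix $x$, write $x_i$ for its $i$-th row, $|x_i|$ for the sum of that row, and $m\cdot x=\sum_{i,j}m_{ij}x_{ij}$. Call $x$ a *circulation* if inflow equals outflow at every configuration. For a nonzero circulation and $\tau\in I^S$, let

$$C(x,\tau)=\frac{m\cdot x+\sum_iL(x_i,\tau_i)}{T},\qquad T=\sum_i|x_i|\tau_i. \tag{5}$$

On a recurrent class of $P$ with stationary distribution $\pi$, the time-average cost is (5) with $x_{ij}=\pi_ip_{ij}$. Conversely, normalizing the nonzero rows of $x$ gives a Markov chain, and (5) is a weighted mean of the costs of its recurrent classes. We can direct all other configurations to the cheapest class. Minimizing (5) thus solves the defender's problem from every initial state.

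Let $C^*$ be the minimum of (5), and let $C_k$ be the minimum when $\tau$ takes at most $k$ values. Both exist by compactness. Formally, $\Pi_k(n)$ is the least constant such that $C_k\le\Pi_k(n)C^*$ in every instance.

The algorithm in [1] adds a floor $p_{ij}\ge\alpha$, which we do not impose. Adding a small constant to every entry of $x$ shows that the optima with a floor converge to ours as $\alpha\to0$.

For a finite set $Q$ of periods, $\lfloor t\rfloor_Q$ denotes the largest element of $Q\cup\{0\}$ that is at most $t$.

## IV. MTD Strategies with Few Periods

### A. Skipping Configurations

We first allow the defender to pass through configurations without stopping. A *plan* consists of a circulation $y$, a *served* part $u$ with $0\le u\le y$, and a period $t_i\in I$ for each nonzero row $u_i$. Its cost is $m\cdot y+\sum_iL(u_i,t_i)$ and its time is $\sum_i|u_i|t_i$, with sums over these rows.

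**Proposition 1.** *Given a plan with positive time, there is a stationary strategy that uses only the plan's periods and whose average cost is at most the plan's cost divided by its time.*

*Proof.* Let $b_j=\sum_iu_{ij}$. The flow $y-u$ has net outflow $b_i-|u_i|$ at $i$. Decompose it into cycles and paths from sources to sinks. For $h\ne i$, let $g_{hi}$ be the weight of the paths from $h$ to $i$, and put $g_{ii}=\min(b_i,|u_i|)$. Then $g$ has row sums $b_h$ and column sums $|u_i|$. By (1),

$$\sum_{h\ne i}g_{hi}m_{hi}\le m\cdot(y-u).$$

For $u_i\neq0$, let *action $i$* mean drawing the next configuration from $u_i/|u_i|$ and using period $t_i$. Let $c_{hi}$ be the stage cost of this action in state $h$. By (1), $c_{hi}\le m_{hi}+c_{ii}$. Using this for $h\ne i$ shows that $\sum g_{hi}c_{hi}$ is at most the cost of the plan. Moreover,

$$\sum_ig_{ji}=\sum_{h,i}g_{hi}\frac{u_{ij}}{|u_i|}\quad(j\in S),\qquad\sum_{h,i}g_{hi}t_i=\text{time of the plan}.$$

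These equations and $g\ge0$ define a polytope. Take a vertex that minimizes $\sum g_{hi}c_{hi}$, and let $S'$ be the set of its nonzero rows. No action that it uses leads outside $S'$. On its support, the balance equations outside $S'$ are therefore trivial, and those in $S'$ sum to an identity. So the system has rank at most $|S'|$ on the support, and the vertex has exactly one positive entry in each row of $S'$.

These entries select one action per state of $S'$ and form an invariant measure of the resulting chain. By (5), this gives the required strategy. ∎

### B. A Single Period

Let $K=H_n+2/H_n$. We give each cycle of an optimal strategy a set of periods for which it will be kept.

**Proposition 2.** *Let $t_1\ge\dots\ge t_q>0$ with $q\le n$, and let $N(t)=|\{l:t_l\ge t\}|$. There is a finite union of intervals $E\subset(0,\infty)$ such that*

$$\int_E\frac{dt}t\le1\qquad\text{and}\qquad\int_EN(t)\,dt\ge\frac1K\sum_lt_l.$$

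*Proof.* Put $b'_0=\infty$, and define

$$b_l=\min(t_l,b'_{l-1}),\qquad b'_l=\Big(1-\frac1{Kl}\Big)b_l.$$

Let $E$ be the union of the disjoint intervals $(b'_l,b_l]$. We have $K\ge2$, and $-\ln(1-s)\le s+s^2$ for $0\le s\le1/2$. Hence

$$\int_E\frac{dt}t=-\sum_l\ln\Big(1-\frac1{Kl}\Big)\le\frac{H_n}K+\frac2{K^2}\le1.$$

By induction, $(b'_l,t_l]\subseteq E$: either $b_l=t_l$, or $(b_l,t_l]\subseteq(b'_{l-1},t_{l-1}]$. So $E\cap(0,t_l]$ has length $t_l-b_l+\sum_{j\ge l}b_j/(Kj)$. Summing over $l$ gives

$$\int_EN(t)\,dt=\sum_l(t_l-b_l)+\frac1K\sum_lb_l\ge\frac1K\sum_lt_l.\qquad∎$$

*Proof of the upper bound in Theorem 1.* Let $(x,\tau)$ be optimal. Write $x=\sum_c\mu_cc$ as a positive combination of simple cycles, identifying each cycle with its unit flow. Apply Proposition 2 to the periods on $c$ to obtain $E_c$. For $t>0$, let $x^t=\sum_{c:\,t\in E_c}\mu_cc$. We claim that

$$C_1\,t\sum_{i:\tau_i\ge t}|x^t_i|\ \le\ m\cdot x^t+\sum_{i:\tau_i\ge t}\frac t{\tau_i}L(x_i,\tau_i). \tag{6}$$

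For $t\in I$, take the plan with circulation $x^t$ that serves the rows with $\tau_i\ge t$, all with period $t$. Then (6) follows from Proposition 1, (4) and $x^t\le x$. For $t<\underline\tau$, serve all of $x^t$ with period $\underline\tau$, and multiply the resulting inequality by $t/\underline\tau<1$. For $t>\overline\tau$, the left side is zero.

Integrate (6) against $dt/t$. By Proposition 2, the left side gives at least $C_1T/K$, and the first term on the right gives at most $m\cdot x$. The second term gives exactly $\sum_iL(x_i,\tau_i)$. Hence $C_1\le KC^*$. ∎

### C. Separating Time Scales

Fix an optimal pair $(x,\tau)$, and put $z_i=|x_i|\tau_i$, so that $T=\sum_iz_i$. Let $G$ be the digraph formed by the arcs with $x_{ij}>0$. Give arc $(i,j)$ length $\tau_i$. For a flow $v$ on $G$, let $\ell(v)=\sum_{i,j}v_{ij}\tau_i$.

We will cut $x$ into pieces and close each piece by adding flow. Optimality bounds the cost of the added flow, even where it exceeds $x$.

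**Proposition 3.** *Every circulation $v$ on $G$ satisfies $m\cdot v\le C^*\ell(v)$.*

*Proof.* For small $\eta>0$, $x-\eta v$ is a nonzero circulation whose attack loss is at most that of $x$. So $C^*(T-\eta\ell(v))\le C^*T-\eta\,m\cdot v$. ∎

**Labels and clusters.** For vertices $i\ne j$ of $G$, let $D(i,j)=\operatorname{dist}(i,j)+\operatorname{dist}(j,i)$, which may be infinite. Put $D(i,i)=\tau_i$. Since $D(i,j)\ge\tau_i$, the function $D$ satisfies the triangle inequality. Diameters refer to $D$, so $\{i\}$ has diameter $\tau_i$.

Call a nonempty vertex set $X$ *$\theta$-dense* if $\operatorname{diam}X\le\theta|X|$. Define the label

$$\sigma_i=\min_{X\ni i}\frac{\operatorname{diam}X}{|X|},\qquad\text{so that}\qquad\sigma_i\le\tau_i\le n\sigma_i. \tag{7}$$

A *$\theta$-cluster* is the union of the sets in one connected component of the intersection graph of the $\theta$-dense sets. The clusters partition $\{i:\sigma_i\le\theta\}$.

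**Proposition 4.** *Every $\theta$-cluster $Y$ satisfies $\operatorname{diam}Y\le2\theta|Y|$.*

*Proof.* Join $i,j\in Y$ by a shortest chain $X_1,\dots,X_q$ of dense sets in which consecutive sets meet. Nonconsecutive sets are disjoint, so $\sum_l|X_l|\le2|Y|$. Thus $D(i,j)\le\sum_l\operatorname{diam}X_l\le2\theta|Y|$. ∎

**Cycles through clusters.** The *$\theta$-cells* are the $\theta$-clusters together with the singletons $\{i\}$ for which $\sigma_i>\theta$. This partition becomes coarser as $\theta$ grows.

A *$\theta$-cycle* is a cyclic sequence of arcs of $G$ whose tails lie in distinct cells, with each head in the same cell as the next tail. A single arc inside a cell counts as a $\theta$-cycle. Contracting the cells shows that any nonnegative flow on $G$ that is balanced at every cell is a nonnegative combination of $\theta$-cycles.

For a $\theta$-cycle $c$, let $R(c)$ be the sum of the diameters of the clusters it visits. In each such cluster, $c$ arrives at some vertex $i$ and leaves from some vertex $j$. Choose shortest paths in $G$ from $i$ to $j$ and from $j$ to $i$, both empty if $i=j$. Let $c^+$ be the sum of the forward paths, and $c^-$ the sum of the backward paths. Then:

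- $c+c^+$ and $c^++c^-$ are circulations;
- $\ell(c^++c^-)\le R(c)$;
- the arcs of $c$ whose tails lie in clusters have total length at most $R(c)$.

Call $c$ *slow* if one of its tails has label greater than $8\theta$. The next bound charges the repair of a slow cycle mainly to vertices whose labels are close to $\theta$.

**Proposition 5.** *Every slow $\theta$-cycle $c$ satisfies*

$$R(c)\le4\sum_{i\text{ a tail of }c,\ \sigma_i>\theta}\tau_i\,\frac{\theta}{\sigma_i}.$$

*Proof.* We may assume that $c$ visits a cluster. Let $N$ be the total size of the clusters it visits, so that $R(c)\le2\theta N$ by Proposition 4. Let $A$ be the sum of $\tau_i$ over the tails with $\sigma_i>\theta$.

In a cluster entered at $i$ and left at $j$, the forward path and the departing arc have total length $\operatorname{dist}(i,j)+\tau_j\le D(i,j)$. So $c+c^+$ is a closed walk of length at most $A+R(c)$. This length bounds $D$ between any two vertices of the walk. The union of the visited cells therefore has diameter at most $A+2R(c)$, and it has at least $N$ vertices.

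Let $\sigma>8\theta$ be the largest label of a tail of $c$. By the definition of labels,

$$\sigma\le\frac{A+2R(c)}N\le\frac AN+4\theta\le\frac AN+\frac\sigma2.$$

Hence $N\le2A/\sigma$ and $R(c)\le4\theta A/\sigma$. The claim follows since every tail has $\sigma_i\le\sigma$. ∎

*Proof of Theorem 3.* Let $W=7+11/\epsilon$, and let $U$ be uniform on $[0,1)$. For $s\in\mathbb Z$, define

$$\theta_s=e^{(s+U)W},\qquad S_s=\{i:\theta_{s-1}<\sigma_i\le\theta_s\}.$$

**Step 1: splitting the flow.** Put $r^s=x$ whenever $8\theta_s<\min_i\sigma_i$. For such $s$ there are no clusters and all cycles are slow. For each later $s$ in turn, decompose $r^{s-1}$ into $\theta_s$-cycles, and let $r^s$ be the part carried by the slow ones. This is possible because $r^{s-1}$ is balanced at the $\theta_{s-1}$-cells, and hence at the coarser $\theta_s$-cells. The flows $r^s$ decrease from $x$ and vanish for large $s$.

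Write $r^s=\sum_c\mu_cc$ in terms of these slow cycles. Put $g^s_\pm=\sum_c\mu_cc^\pm$ and $R_s=\sum_c\mu_cR(c)$. Proposition 5 and $r^s\le x$ give

$$\sum_sR_s\le R:=4\sum_iz_i\sum_{s:\,\theta_s<\sigma_i}\frac{\theta_s}{\sigma_i}.$$

The points $\ln\theta_s$ have uniform intensity $1/W$ on the line. So each inner sum has mean $W^{-1}\int_0^\infty e^{-v}dv=1/W$, and $\mathbb ER=4T/W$.

**Step 2: forming plans.** The flow

$$y^s=r^{s-1}-r^s+g_+^{s-1}+g_-^s$$

is nonnegative. It is a circulation, because it equals

$$(r^{s-1}+g^{s-1}_+)-(r^s+g^s_+)+(g^s_++g^s_-).$$

Plan $s$ has circulation $y^s$. For each $i\in S_s$, it serves the row $r_i^{s-1}-r_i^s$ with period $\tau_i$. Only finitely many of these plans are nonzero.

**Step 3: total cost.** Each row is served in at most one plan, and its served part is at most $x_i$. Also $\sum_sy^s=x+\sum_s(g^s_++g^s_-)$. By Proposition 3, the plans have total cost at most $C^*(T+R)$.

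**Step 4: total time.** For $i\in S_s$, the unserved part of $x_i$ is $r^s_i+(x_i-r_i^{s-1})$. The vertices of $S_s$ lie in $\theta_s$-clusters, so $\sum_{i\in S_s}\tau_i|r_i^s|\le R_s$.

If $\sigma_i>8\theta_{s-1}$, then every cycle with tail $i$ was slow at all stages before $s$, so $r_i^{s-1}=x_i$. Let $Z$ be the sum of $z_i$ over the remaining vertices. For each of them, some threshold lies in $[\sigma_i/8,\sigma_i)$. This event has probability at most $(\ln8)/W$, so $\mathbb EZ\le3T/W$. The plans have total time at least $T-R-Z$.

**Step 5: choosing a plan.** Since $W+4=(1+\epsilon)(W-7)$, some value of $U$ satisfies

$$T+R\le(1+\epsilon)(T-R-Z).$$

For this value, some plan $s$ has positive time and cost at most $(1+\epsilon)C^*$ times its time. By (7), its periods lie in $(\theta_{s-1},n\theta_s]$. Proposition 1 completes the proof. ∎

### D. Rounding to $k$ Periods

We will use the identities

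$$\psi(s)=s+\frac{s}{e^s-1}=\frac s2+\frac s2\coth\frac s2.$$

They give $1+s/2\le\psi(s)\le1+s$ and $\psi'(s)\le1$.

*Proof of the upper bound in (2).* Take a pair $(x,\tau)$ given by Theorem 3. Its periods lie in an interval $[b,be^\Delta]$ with $\Delta=\ln n+7+11/\epsilon$. Put $\delta=(\Delta+1/\epsilon)/k$. For $U$ uniform on $[0,1)$, let

$$Q=\{b\,e^{-1/\epsilon+(l+U)\delta}:l=0,\dots,k-1\}.$$

The logarithms of these points have spacing $\delta$ and uniform intensity $1/\delta$ on $[\ln b-1/\epsilon,\ \ln b+\Delta]$. Hence, for $t\in[b,be^\Delta]$,

$$\mathbb E\lfloor t\rfloor_Q\ge\frac t\delta\int_0^{\min(\delta,1/\epsilon)}e^{-v}dv\ge\frac{(1-e^{-1/\epsilon})\,t}{\psi(\delta)}\ge\frac t{(1+\epsilon)\psi(\delta)}.$$

Move each point of $Q$ to the nearest point of $I$. This does not decrease any $\lfloor\tau_i\rfloor_Q$. Keep the circulation $x$, and serve row $x_i$ with period $\lfloor\tau_i\rfloor_Q$ whenever that number is positive. The total cost does not increase, and the expected time falls by a factor of at most $(1+\epsilon)\psi(\delta)$. Proposition 1 gives

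$$\Pi_k(n)\le(1+\epsilon)^2\,\psi\Big(\frac{\ln n+7+12/\epsilon}k\Big)\qquad\text{for every }\epsilon>0. \tag{8}$$

Choose $\epsilon=(k+\ln n)^{-1/2}\le1$. The last factor in (8) is at most $\psi((\ln n)/k)+19/(k\epsilon)$, while $\psi((\ln n)/k)\ge1/(2k\epsilon^2)$. Therefore

$$\Pi_k(n)\le(1+\epsilon)^2(1+38\epsilon)\,\psi\Big(\frac{\ln n}{k}\Big).\qquad∎$$

## V. Worst-Case Instances

### A. Instances with Deadlines

Fix deadlines $d_j>0$, rates $\rho_j\in[0,1]$ and a positive matrix $\hat m$. For small $\eta>0$, let $m=\eta\hat m$ and $I=[\min_jd_j,\max_jd_j]$. Let $a_j=0$ with probability $\eta\rho_j$, and $a_j=d_j$ otherwise.

Call $(x,\tau)$ *punctual* if $\tau_i\le d_j$ whenever $x_{ij}>0$. Define

$$\hat C(x,\tau)=\frac{\hat m\cdot x+\sum_i\tau_i\max_j\rho_jx_{ij}}{T}.$$

Let $\hat C^*$ be its minimum over punctual pairs, and let $\hat C_k$ be its minimum over punctual pairs with at most $k$ periods.

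**Proposition 6.** *As $\eta\to0$, $C_k/\eta\to\hat C_k$ and $C^*/\eta\to\hat C^*$. This does not require (1).*

*Proof.* We have $\mathbb E[(t-a_j)^+]=\eta\rho_jt+(1-\eta\rho_j)(t-d_j)^+$. So $C\ge\eta\hat C$, with equality for punctual pairs. In particular, $C_k\le\eta\hat C_k$.

Normalize optimal pairs for $C_k$ so that $\sum_{i,j}x_{ij}=1$. They satisfy $(1-\eta)x_{ij}(\tau_i-d_j)^+\le\eta\hat C_k\overline\tau$. Each of their limit points is therefore punctual, and has at most $k$ periods. Continuity of $\hat C$ gives $\liminf C_k/\eta\ge\hat C_k$. Taking $k=n$ covers $C^*$. ∎

**The need for (1).** Take two configurations with $d_1=1$, $d_2=r>2$ and $\rho=0$. Let $\hat m_{12}=\hat m_{21}=1$ and $\hat m_{11}=\hat m_{22}=r$. Alternation gives $\hat C^*\le2/(r+1)$. A punctual pair with one period either has period $1$ or never enters configuration 1. In both cases its cost is at least $1$. So the ratio is unbounded.

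**Costs from a graph.** In the remaining instances, $\Gamma$ is a strongly connected digraph on $S$. The cost of a walk is the sum of the deadlines of the vertices it enters. Let $\hat m_{ij}$ be the least cost of a walk from $i$ to $j$ with at least one arc. This matrix satisfies (1), so $\Pi_k(n)\ge\hat C_k/\hat C^*$.

Consider a punctual pair with set of periods $Q$. Route each $x_{ij}$ along a cheapest walk. This gives a circulation on $\Gamma$. Let $F_j$ be its inflow at $j$, so that $F_j-|x_j|\ge0$ is the flow passing through $j$ without stopping. Define the *waste*

$$\omega_j=F_jd_j-\sum_ix_{ij}\tau_i,\qquad\Omega=\sum_j\omega_j.$$

Then $\hat m\cdot x=\sum_jF_jd_j$ and $T=\hat m\cdot x-\Omega$. Punctuality gives $\sum_ix_{ij}\tau_i\le|x_j|\lfloor d_j\rfloor_Q$, and hence

$$\omega_j\ge(F_j-|x_j|)d_j,\qquad\omega_j\ge F_j(d_j-\lfloor d_j\rfloor_Q). \tag{9}$$

### B. A Ring

**Proposition 7.** *The lower bounds in Theorem 1 and in (2) hold, even for deterministic attack times.*

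*Proof.* Let $\Gamma$ be a directed cycle on $\{1,\dots,n\}$, with $d_j=1/j$ and $\rho=0$. Following the cycle and using each deadline in full gives $\hat C^*\le1$.

In any circulation on $\Gamma$, all $F_j$ are equal. So (9) gives

$$\hat C_k\ge\frac{H_n}{V_k},\qquad V_k=\max_{Q\subset I,\ |Q|\le k}\ \sum_j\lfloor1/j\rfloor_Q.$$

Raising each element of $Q$ to the next deadline does not decrease the sum. We may thus take $Q=\{1/j_1,\dots,1/j_k\}$ with $1\le j_1\le\dots\le j_k\le n$. The sum is then $1+\sum_{l=2}^k(1-j_{l-1}/j_l)$. In particular $V_1=1$, which completes Theorem 1.

Now let $n\ge2$ and $\delta=(\ln n)/k$. The numbers $s_l=\ln(j_l/j_{l-1})$ sum to at most $k\delta$. Concavity gives $1-e^{-s_l}\le1-e^{-\delta}+e^{-\delta}(s_l-\delta)$. Therefore

$$V_k\le k(1-e^{-\delta})+(1+\delta)e^{-\delta}\le\frac{\ln n+2}{\psi(\delta)},$$

where the last step uses $\delta(1+\delta)\le2(e^\delta-1)$. Finally, $H_n\ge\ln n$. ∎

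### C. A Ladder

In the next instance, the defender lowers the attack loss by spreading its time over many scales. Doing so leaves few periods for each scale.

**Proposition 8.** *If $n\ge41k$, then $\Pi_k(n)\ge1+1/(68\sqrt k)$.*

*Proof.* Let $N=\lceil4\sqrt k\rceil$. The digraph $\Gamma$ is the union of the loops

$$h_s\to p_s\to v_{s,1}\to\dots\to v_{s,N}\to h_{s+1}\to q_{s+1}\to h_s,\qquad s=1,\dots,N.$$

It has $N^2+3N+1\le41k$ vertices. The vertices $h_s,p_s,q_s$ have deadline $2^s$, and $v_{s,j}$ has deadline $2^s(N+j)/N^2$. The rate is $1/4$ at each $p_s$, $1/8$ at each $q_s$, and zero elsewhere. The deadlines on loop $s$ sum to $2^s\Lambda$, where $\Lambda=7+(N+1)/(2N)\le8$. Put $c_0=1+1/(4\Lambda)$.

**Unrestricted periods.** Send flow $2^{-s}$ around loop $s$. The out-neighbors of each vertex have a common deadline, which we use as that vertex's period. The migration cost and the time both equal $\Lambda N$. Each of the $N+1$ hubs $h_s$ contributes attack loss $1/4$. Hence

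$$\hat C^*\le c_0+\frac1{4\Lambda N}\le1+\frac1{2\Lambda}. \tag{10}$$

**Attack loss with $k$ periods.** Consider a punctual pair with $|Q|\le k$. Its routed circulation, like every circulation on $\Gamma$, is a combination of the loops. Write the weight of loop $s$ as $2^{-s}\beta_s$, and normalize so that $\sum_s\beta_s=1$. Put $\beta_0=\beta_{N+1}=0$ and $\beta=\max_s\beta_s$. The migration cost is $\Lambda$, and $T=\Lambda-\Omega$.

Let $h=h_s$ and $j\in\{p_s,q_s\}$. The only in-neighbor of $j$ is $h$, so every migration into $j$ from another vertex passes through $h$. By (9), and since $d_j=d_h$,

$$\sum_{i\ne h}x_{ij}\tau_i\le(F_h-|x_h|)d_h\le\omega_h.$$

Thus $\tau_hx_{hj}\ge F_jd_j-\omega_j-\omega_h$. The quantity $\rho_jF_jd_j$ equals $\beta_s/4$ for $j=p_s$ and $\beta_{s-1}/4$ for $j=q_s$. The attack loss at $h_s$ is therefore at least

$$\tfrac14\big(\max(\beta_s,\beta_{s-1})-\omega_{h_s}-\omega_{p_s}-\omega_{q_s}\big),$$

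where the absent vertices $q_1$ and $p_{N+1}$ have zero waste.

We have $\sum_{s=1}^{N+1}\max(\beta_s,\beta_{s-1})\ge1+\beta$. To see this, use $\beta_s$ up to an index attaining the maximum, and $\beta_{s-1}$ after it. Consequently,

$$\hat C(x,\tau)\ge\frac{\Lambda+(1+\beta-\Omega)/4}{\Lambda-\Omega}\ge c_0+\frac{\beta+2\Omega}{4\Lambda}. \tag{11}$$

**Waste with $k$ periods.** Let $k_s$ be the number of elements of $Q$ in $(2^s/N,\,2^{s+1}/N]$. These intervals are disjoint, so $\sum_sk_s\le k$.

The deadlines of $v_{s,1},\dots,v_{s,N}$ lie in the $s$-th interval, with spacing $2^s/N^2$. They split into at most $k_s+1$ runs on which $\lfloor\cdot\rfloor_Q$ is constant. By (9), a run of $b$ vertices has waste at least $\beta_sb(b-1)/(2N^2)$. Cauchy–Schwarz over the runs, followed by Jensen's inequality over $s$, gives

$$2\Omega\ge\sum_s\beta_s\Big(\frac1{k_s+1}-\frac1N\Big)\ge\frac1{1+k\beta}-\frac1N.$$

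By the AM–GM inequality,

$$\beta+\frac1{1+k\beta}=\frac{1+k\beta}{k}+\frac1{1+k\beta}-\frac1k\ge\frac2{\sqrt k}-\frac1k\ge\frac1{\sqrt k}.$$

Combining these bounds with (10) and (11),

$$\hat C_k-\hat C^*\ge\frac1{4\Lambda}\Big(\frac1{\sqrt k}-\frac2N\Big)\ge\frac1{8\Lambda\sqrt k}.$$

Divide by $\hat C^*\le1+1/(2\Lambda)$ and use $8\Lambda+4\le68$. ∎

*Proof of the rest of Theorem 2.* Put $\delta=(\ln n)/k$. The upper bound in (3) follows from (2) and $\psi(\delta)\le1+\delta$.

For the lower bound, Proposition 8 supplies the term $1/\sqrt k$. If $k\ge(\ln n)^2/64$, then $\delta\le8/\sqrt k$ and we are done. Otherwise $\ln n>8$ and $2/\ln n\le\delta/32$, so (2) gives

$$\Pi_k(n)\ge\Big(1+\frac\delta2\Big)\Big(1-\frac2{\ln n}\Big)\ge1+\frac\delta4.$$

This proves (3).

The upper bound in (3) holds for every $k$, and $n$ periods always attain the optimum. Conversely, if $\Pi_k(n)\le1+\epsilon$, then either $k>n/41$, or (3) forces $k$ to be at least a constant times $\epsilon^{-1}\ln n+\epsilon^{-2}$. This gives the last assertion. ∎

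## VI. Conclusion

When migration costs satisfy the triangle inequality, configuration-dependent timing improves on the best periodic defense by a worst-case factor of $H_n+o(1)$. A menu of $O(\epsilon^{-1}\log n+\epsilon^{-2})$ periods comes within a factor $1+\epsilon$ of the optimum, for $\epsilon\le1$, and this order is necessary until it reaches $n$. The upper bounds do not depend on the attack time distributions or on the range of admissible periods.

Two questions remain. We have not decided whether $\Pi_1(n)$ equals $H_n$ exactly. Also, our lower bounds use deterministic or nearly deterministic attack times, so fewer periods may suffice for the exponential attack times simulated in [1].

## References

[1] H. Li and Z. Zheng, "Optimal timing of moving target defense: A Stackelberg game model," arXiv:1905.13293, 2019.

[2] S. Sengupta et al., "A game theoretic approach to strategy generation for moving target defense in web applications," in *Proc. AAMAS*, 2017.

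[3] X. Feng, Z. Zheng, P. Mohapatra, and D. Cansever, "A Stackelberg game and Markov modeling of moving target defense," in *Proc. GameSec*, 2017.

[4] H. Li, W. Shen, and Z. Zheng, "Spatial-temporal moving target defense: A Markov Stackelberg game model," in *Proc. AAMAS*, 2020. arXiv:2002.10390.

[5] Y. Tsodikovich, X. Venel, and A. Zseleva, "Repeated games with switching costs: Stationary vs history-independent strategies," arXiv:2103.00045, 2021.

[6] V. Guruswami, J. Hartline, A. Karlin, D. Kempe, C. Kenyon, and F. McSherry, "On profit-maximizing envy-free pricing," in *Proc. SODA*, 2005.

[7] A. Elmachtoub, V. Gupta, and M. Hamilton, "The value of personalized pricing," *Management Science*, 2021.

[8] R. Roundy, "98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems," *Management Science*, 1985.

[9] D. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *Journal of the ACM*, 1985.

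[10] L. Cowen and C. Wagner, "Compact roundtrip routing in directed networks," *Journal of Algorithms*, 2004.

[11] M. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
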